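# On the existence of strongly input-to-state stable input operators for Hilbert space semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every Young function $\Phi$ we construct a strongly stable semigroup on a Hilbert space such that every bounded input operator gives strong integral input-to-state stability, while no nonzero input operator, bounded or not, gives strong input-to-state stability with respect to the Orlicz space $E_\Phi$. For $L^p$ inputs we determine the resolvent growth at which this becomes possible. Consider the bounded Hilbert space semigroups whose resolvent exists on the imaginary axis and is $O(M(|s|))$ there, with $M$ continuous and nondecreasing. For $1<p\le2$ this class contains such an example if and only if $\int^\infty s^{-2}\log\log M(s)\,ds=\infty$. For $2<p\le\infty$ it does so if and only if $\int^\infty s^{-2}\log M(s)\,ds=\infty$. The first condition also decides whether the Lyapunov inequality can fail to have a nonzero bounded solution.

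## 1. Introduction

*Input-to-state stability (ISS)*, introduced by Sontag [17], bounds the state of a control system by a decaying function of the initial value plus a gain of the input. For linear systems
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0, \tag{1.1}$$
with an exponentially stable semigroup, its relation to *integral ISS* for essentially bounded inputs is now understood. Integral ISS is equivalent to ISS with respect to some Orlicz space [9] and, by a recent theorem of Arora, Preußler and Schwenninger [2], to ISS with respect to $L^\infty$.

Strongly stable semigroups lead to *strong ISS (sISS)* [11] and *strong integral ISS (siISS)*. Nabiullin and Schwenninger [13] proved that sISS with respect to an Orlicz space $E_\Phi$ implies siISS. They also showed that the converse fails for the left translation semigroup on $L^1(0,\infty)$ with $B=I$.

Their example, like those in [5, 10], concerns one particular input operator. The same semigroup has many good ones: every compactly supported input vector gives sISS in every $L^p$. Similarly, for polynomially stable semigroups, high negative powers of $A$ are infinite-time admissible; see [18, Prop. 3.7] for the dual statement. One may therefore hope for a weak converse to the theorem of [13], saying that for a fixed input norm sISS holds at least for sufficiently regular input operators.

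We show that this is false on Hilbert spaces for every Orlicz norm. Given $\Phi$, there is a strongly stable semigroup for which all bounded $B$ give siISS and only $B=0$ gives $E_\Phi$-sISS, Theorem 3.7.

We also find exactly how far the weak converse survives. Consider all bounded Hilbert space semigroups with $\|(is-A)^{-1}\|=O(M(|s|))$ for $s\in\mathbb R$, where $M$ is continuous and nondecreasing. By Theorem 3.8, each of them has a nonzero $L^p$-sISS input operator if and only if
$$\int^\infty\frac{\log\log M(s)}{s^2}\,ds<\infty\quad(1<p\le2),\qquad\qquad \int^\infty\frac{\log M(s)}{s^2}\,ds<\infty\quad(2<p\le\infty).$$
In that case the good input vectors are dense. The theorem gives the exact condition for every Young function that is $O(v^q)$ at zero for some $q>1$. The $\log\log$ condition is also the exact condition for a converse Lyapunov theorem with quadratic, possibly non-coercive, functions in this class, Theorem 3.9.

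The construction starts from Foguel's lacunary coupling of two shifts [6], whose semigroup version is due to Packel [14]. The closest earlier result that we know is that of Müller and Tomilov [12]. They found a power bounded operator that is not quasisimilar to a contraction, by making the averages of a weakly null orbit along a subsequence fail to converge in norm. We also test along sparse sequences of times. Here, however, all orbits converge in norm, and every nonzero vector has to be excluded. We achieve this with a space of holomorphic functions and a uniqueness theorem.

On the positive side, the logarithmic loss in Lemma 3.1 is of the kind found by Peller [15]. Theorem 3.9 may be compared with the theorem of Bercovici and Prunaru [4] that polynomially bounded operators are quasiaffine transforms of contractions.

Section 2 fixes the stability notions and the classes of inputs and generators. The results are proved in Section 3, and Section 4 discusses their limits.

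## 2. Input spaces and resolvent growth

Let $X$ be a nonzero separable complex Hilbert space, and let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$. We write $R(\lambda)=(\lambda-A)^{-1}$, and $T_{-1}$ for the extension of $T$ to the extrapolation space $X_{-1}$. For a Banach space $U$ and $B\in\mathcal L(U,X_{-1})$, the system (1.1) is denoted by $\Sigma(A,B)$. Its state is
$$x(t)=T(t)x_0+\int_0^tT_{-1}(t-s)Bu(s)\,ds .$$
A vector $b\in X$ is regarded as an input operator with $U=\mathbb C$.

A *Young function* is a convex, strictly increasing function $\Phi\colon[0,\infty)\to[0,\infty)$ such that $\Phi(v)/v$ tends to $0$ as $v\to0$ and to $\infty$ as $v\to\infty$. The space $E_\Phi(0,t;U)$ is the closure of $L^\infty(0,t;U)$ in the Luxemburg norm $\inf\{k>0:\int_0^t\Phi(\|u(s)\|/k)\,ds\le1\}$. We normalize $\Phi(1)=1$ by rescaling the argument, which multiplies the norm by a constant. The letter $Z$ always stands for $L^\infty$ or some $E_\Phi$. This includes $L^p$ for $1<p<\infty$.

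**Definition 2.1.** The system $\Sigma(A,B)$ is *$Z$-sISS* if, for all $t\ge 0$, $x_0\in X$ and $u\in Z(0,t;U)$, the state lies in $X$ and
$$\|x(t)\|\le\beta(x_0,t)+\theta(\|u\|_{Z(0,t;U)}).$$
It is *siISS* if the same holds for essentially bounded inputs with $\theta\big(\int_0^t\vartheta(\|u(s)\|)\,ds\big)$ as the last term. Here $\theta,\vartheta$ are some continuous, strictly increasing functions vanishing at $0$, and $\beta(x_0,\cdot)$ is continuous and strictly decreasing to $0$ for $x_0\ne0$.

**Proposition 2.2** ([13, Prop. 2.7]). *The system $\Sigma(A,B)$ is $Z$-sISS if and only if $T$ is strongly stable and there is a $C$ such that, for all $t>0$ and $u\in Z(0,t;U)$, the following integral lies in $X$ and satisfies*
$$\Big\|\int_0^tT_{-1}(s)Bu(s)\,ds\Big\|\le C\|u\|_{Z(0,t;U)}. \tag{2.1}$$

If $T$ is strongly stable and $B\in\mathcal L(U,X)$, then $\|x(t)\|\le\|T(t)x_0\|+C\int_0^t\|u(s)\|\,ds$. Such a system is therefore always siISS.

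Let $\varphi(\tau)$ be the $Z$-norm of the indicator function of a set of measure $\tau$. Thus $\varphi(\tau)=1/\Phi^{-1}(1/\tau)$ for $E_\Phi$, and $\varphi=1$ for $L^\infty$. For $\tau,L\ge1$ put
$$\varphi^*(\tau)=\frac{\tau}{\varphi(\tau)},\qquad \kappa(L)=\sup_{1\le\tau\le L}\frac{\sqrt\tau}{\varphi(\tau)} .$$
The functions $\varphi,\varphi^*,\kappa$ are nondecreasing and equal to $1$ at $1$, and $\varphi^*(\tau)\to\infty$ as $\tau\to\infty$. For $Z=L^p$,
$$\varphi^*(\tau)=\tau^{1-1/p},\qquad \kappa(L)=L^{\max\{0,\,1/2-1/p\}}. \tag{2.2}$$

**Lemma 2.3.** *Every scalar function $u$ with $\|u\|_{Z(0,t)}\le1$ is a sum $u_1+u_2$ of functions supported in $[0,t]$ such that $\|u_1\|_{L^1}\le1$ and $\|u_2\|_{L^2(I)}\le\sqrt2\,\kappa(L)$ for every interval $I$ of length $L\ge1$.*

*Proof.* For $Z=L^\infty$ take $u_1=0$. For $Z=E_\Phi$ we have $\int\Phi(|u|)\le1$, and we take $u_1=u\chi_{\{|u|>1\}}$. Convexity gives $|u_1|\le\Phi(|u|)$.

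If $\Phi^{-1}(1/L)\le v\le1$, then $\tau=1/\Phi(v)$ lies in $[1,L]$, and $v^2/\Phi(v)=\tau/\varphi(\tau)^2\le\kappa(L)^2$. If $0\le v<\Phi^{-1}(1/L)$, then $v^2\le\varphi(L)^{-2}\le\kappa(L)^2/L$. Hence $|u_2|^2\le\kappa(L)^2(\Phi(|u|)+1/L)$, and we integrate over $I$. ∎

**Definition 2.4.** A *growth function* is a continuous nondecreasing function $M\colon[0,\infty)\to[e^4,\infty)$. The class $\mathcal G(M)$ consists of the generators $A$ of bounded $C_0$-semigroups, on spaces $X$ as above, such that
$$i\mathbb R\subset\rho(A),\qquad \sup_{s\in\mathbb R}\frac{\|R(is)\|}{M(|s|)}<\infty .$$

The lower bound $e^4$ is only a normalization. These semigroups are strongly stable [1]. As $M$ varies they are exactly the semi-uniformly stable ones [3]. Each class $\mathcal G(M)$ is closed under taking adjoints.

For a finite measure $\mu$ on $[0,\infty)$ and $\operatorname{Re}\lambda\le0$ we write $\hat\mu(\lambda)=\int e^{\lambda t}\,d\mu(t)$, and likewise for functions. Let $\mathbb C_-$ be the open left half-plane. We use three standard facts [7, Ch. II].

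* **(H1)** If $F\not\equiv0$ is bounded and holomorphic in a half-plane, then $\log|F|$ is integrable on the boundary line with respect to $ds/(1+s^2)$.
* **(H2)** If $0<h\le1$ and $\log h$ is integrable with respect to $ds/(1+s^2)$, then there is a holomorphic function $f$ on $\mathbb C_-$ with $f(-1)>0$ such that $\log|f|$ is the Poisson integral of $\log h$.
* **(H3)** $\int_{\mathbb R}\sup_{\alpha<0}|\hat v(\alpha+is)|^2\,ds\le C\|v\|_2^2$ for all $v\in L^2(0,\infty)$.

The letters $C,c$ denote positive constants that may change from line to line.

## 3. Main results

We begin with the existence of sISS input vectors, which rests on two lemmas. For $A\in\mathcal G(M)$, $s\in\mathbb R$ and $x,y\in X$ put
$$K=\sup_{t\ge0}\|T(t)\|,\qquad d(s)=\min\{1,\|R(is)\|^{-1}\},\qquad \ell(s)=\log M(|s|),$$
$$V_x(s)^2=\int_0^\infty\|R(\alpha+is)x\|^2\,d\alpha,\qquad V_y^*(s)^2=\int_0^\infty\|R(\alpha+is)^*y\|^2\,d\alpha .$$
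We have $d(s)\ge c/M(|s|)$. The function $d$ is $1$-Lipschitz, because $\|R(is)\|^{-1}$ is the infimum of $\|(is-A)x\|$ over the unit vectors of $D(A)$.

**Lemma 3.1.** *Let $A\in\mathcal G(M)$.*

(a) *If $\alpha\ge-d(s)/2$, then $\alpha+is\in\rho(A)$ and $|\langle R(\alpha+is)x,y\rangle|\le10\,V_x(s)V^*_y(s)$.*

(b) *If $|s-s'|\le d(s)/2$, then $V_x(s)\le(1+K)V_x(s')$.*

(c) *We have $\displaystyle\int_{\mathbb R}\frac{V_x(s)^2}{(1+s^2)\ell(s)^2}\,ds\le C\|x\|^2$, and the same estimate holds for $V_x^*$.*

*Proof.* The disc $|\lambda-is|\le d(s)/2$ lies in $\rho(A)$. On it,
$$R(is)=(I+(\lambda-is)R(is))R(\lambda),\qquad \|(\lambda-is)R(is)\|\le\tfrac12 .$$
Hence each of $\|R(\lambda)x\|$ and $\|R(\lambda)^*y\|$ varies by a factor of at most $3$ on this disc, and $\|R(\lambda)\|\le2/d(s)$ there. Together with $\|R(\alpha+is)\|\le K/\alpha$, this gives $\|R(\alpha+is)\|\le2K/d(s)$ for all $\alpha\ge0$. In particular $V_x$ and $V_y^*$ are finite.

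(a) Since $R(\alpha+is)=\int_\alpha^\infty R(a+is)^2\,da$, we have
$$|\langle R(\alpha+is)x,y\rangle|\le\int_{-d(s)/2}^\infty\|R(a+is)x\|\,\|R(a+is)^*y\|\,da .$$
Apply the Cauchy–Schwarz inequality. For each squared factor, the integral over $[-d(s)/2,0]$ is at most $9$ times the integral over $[0,d(s)/2]$.

(b) Use $R(\alpha+is)=(I+i(s'-s)R(\alpha+is))R(\alpha+is')$. The first factor has norm at most $1+K$.

(c) Comparing the intervals $[0,d(s)/4]$ and $[d(s)/4,d(s)/2]$ gives
$$V_x(s)^2\le K^2\|x\|^2+10\int_{d(s)/4}^1\|R(\alpha+is)x\|^2\,d\alpha .$$
In the last integral $\log(e/\alpha)\le C\ell(s)$. Plancherel's theorem gives $\int_{\mathbb R}\|R(\alpha+is)x\|^2ds\le\pi K^2\|x\|^2/\alpha$. So the integral in (c) is at most
$$C\|x\|^2\Big(1+\int_0^1\frac{d\alpha}{\alpha\log^2(e/\alpha)}\Big)=2C\|x\|^2 .$$
The proof for $V_x^*$ is the same. ∎

The next lemma is a form of Ingham's classical construction [8].

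**Lemma 3.2.** *Let $W\colon\mathbb R\to[1,\infty)$ be even and nondecreasing on $[0,\infty)$, with $\int\log W(s)\,(1+s^2)^{-1}ds<\infty$. Then there are probability measures $\mu_n$ on $[0,\infty)$ whose means tend to $0$ and such that $|\hat\mu_n(\lambda)|\le C_n/W(\operatorname{Im}\lambda)$ for $\operatorname{Re}\lambda\le0$.*

*Proof.* The integers $m_k=\lceil\log W(2^{k+1})\rceil$ satisfy $\sum_{k\ge1}2^{-k}m_k<\infty$. Take independent exponential random variables, $m_k$ of them with mean $e2^{-k}$ for each $k\ge n$, and let $\mu_n$ be the law of their sum. The means of the $\mu_n$ tend to $0$, and
$$\hat\mu_n(\lambda)=\prod_{k\ge n}(1-e2^{-k}\lambda)^{-m_k}.$$
All factors have modulus at most $1$. If $2^k\le|\operatorname{Im}\lambda|<2^{k+1}$ with $k\ge n$, the $k$-th factor has modulus at most $e^{-m_k}\le1/W(\operatorname{Im}\lambda)$. Thus $C_n=W(2^n)$ works. ∎

**Theorem 3.3.** *Let $Z$ be $L^\infty$ or any $E_\Phi$, and let $M$ be a growth function with*
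$$\int_0^\infty\frac{\log\log M(s)+\log\kappa(M(s))}{1+s^2}\,ds<\infty. \tag{3.1}$$
*Then for every $A\in\mathcal G(M)$ the vectors $b\in X$ for which $\Sigma(A,b)$ is $Z$-sISS form a dense subspace of $X$.*

*Proof.* By Proposition 2.2 these vectors form a subspace $Y$. By (3.1), Lemma 3.2 applies to
$$W(s)=(1+s^2)\,\ell(s)^2\,\kappa(M(|s|+1)).$$
For every $x\in X$ we have $\int T(t)x\,d\mu_n(t)\to x$. So we fix $x$ and $\mu=\mu_n$, and it suffices to show that $x_\mu=\int T(t)x\,d\mu(t)$ lies in the weak closure of $Y$.

*Step 1: a functional calculus on $x_\mu$.* Let $\gamma(s)=is-d(s)/2$. This is a Lipschitz curve in $\mathbb C_-\cap\rho(A)$. By Lemma 3.1(c),
$$\int_{\mathbb R}\frac{V_x(s)V_y^*(s)}{W(s)}\,ds\le C\|x\|\|y\|. \tag{3.2}$$
By Lemma 3.1(a) we may therefore define $J(f)\in X$, for $f\in H^\infty(\mathbb C_-)$, by
$$\langle J(f),y\rangle=\frac1{2\pi i}\int_\gamma f(\lambda)\hat\mu(\lambda)\langle R(\lambda)x,y\rangle\,d\lambda .$$
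If $f_j\to f$ boundedly and pointwise, then $J(f_j)\to J(f)$ weakly, by dominated convergence.

Let $\nu$ be a finite complex measure on $[0,\infty)$. Then $\nu*\mu$ has an $L^2$ density, since its Fourier transform is $O(1/W)$. For $\alpha>0$ Parseval's formula gives
$$\int e^{-\alpha t}\langle T(t)x,y\rangle\,d(\nu*\mu)(t)=\frac1{2\pi}\int_{\mathbb R}\hat\nu(is)\hat\mu(is)\langle R(\alpha+is)x,y\rangle\,ds .$$
By (3.2) we may let $\alpha\to0$. We then move the path of integration from $i\mathbb R$ to $\gamma$. A horizontal connecting segment at height $s$ contributes at most $CV_x(s)V^*_y(s)/W(s)$, which tends to $0$ along suitable sequences $s\to\pm\infty$ by (3.2). We obtain
$$J(\hat\nu)=\int T(t)x_\mu\,d\nu(t).$$

In particular $J(1)=x_\mu$, and $T(t)J(f)=J(e^{t\,\cdot}f)$ when $f=\hat\nu$. Every $f\in H^\infty(\mathbb C_-)$ is a bounded pointwise limit of polynomials in $(1+\lambda)/(1-\lambda)$, and these are of the form $\hat\nu$. So the last identity holds for all $f$. By Fubini's theorem,
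$$\int_0^\infty u(t)T(t)J(f)\,dt=J(\hat uf),\qquad u\in L^1(0,\infty). \tag{3.3}$$

*Step 2: cancelling the factor $V_x$.* We have $\log(1+V_x)\le\log\ell+V_x/\ell$. By (3.1) and Lemma 3.1(c), this is integrable with respect to $ds/(1+s^2)$. Let $f_j$ be given by (H2) for
$$h_j=\min\{1,\ j(1+V_x)^{-2}\}.$$
Then $|f_j|\le1$ and $f_j(-1)\to1$. Hence $f_j\to1$ pointwise, by Montel's theorem and the maximum principle, and $J(f_j)\to x_\mu$ weakly.

The interval $|s'-s|\le d(s)/2$ has harmonic measure $1/2$ as seen from $\gamma(s)$. On it, $h_j(s')\le j(1+K)^2(1+V_x(s))^{-2}$ by Lemma 3.1(b). Therefore
$$|f_j(\gamma(s))|\,V_x(s)\le(1+K)\sqrt j. \tag{3.4}$$

*Step 3: the vector $b=J(f_j)$ lies in $Y$.* We check (2.1) using Lemma 2.3. The part $u_1$ contributes at most $K\|b\|$. So let $u$ have compact support and satisfy $\|u\|_{L^2(I)}\le\sqrt2\,\kappa(L)$ on all intervals of length $L\ge1$. The constants below do not depend on $u$.

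For an integer $m\ge0$ let $L=M(m+1)$ and $v_k=\chi_{(0,L)}\,u(\cdot+kL)$. Then $\hat u(\lambda)=\sum_{k\ge0}e^{kL\lambda}\hat v_k(\lambda)$. For $|s|\le m+1$ we have $|e^{kL\gamma(s)}|\le e^{-ck}$, with $c$ independent of $m$. By (H3),
$$\Big(\int_{|s|\le m+1}|\hat u(\gamma(s))|^2ds\Big)^{1/2}\le C\sum_{k\ge0}e^{-ck}\|v_k\|_2\le C\kappa(M(m+1)).$$
Summing over the sets $m\le|s|<m+1$ gives
$$\int_{\mathbb R}\frac{|\hat u(\gamma(s))|^2}{(1+s^2)\,\kappa(M(|s|+1))^2}\,ds\le C. \tag{3.5}$$
Now (3.3), Lemma 3.1(a) and (3.4) yield
$$\Big|\Big\langle\int_0^\infty u(t)T(t)b\,dt,\,y\Big\rangle\Big|\le C\int_{\mathbb R}\frac{|\hat u(\gamma(s))|\,V_y^*(s)}{W(s)}\,ds\le C\|y\| .$$
The last step uses the Cauchy–Schwarz inequality, (3.5) and Lemma 3.1(c). ∎

We turn to the counterexample. The first ingredient is a finite version of Foguel's coupling [6, 14], written as a renorming of $L^2(\mathbb R)$. Let $S_tg=g(\cdot-t)$. In the new norm the shifts $S_t$, $t\ge 0$, are almost contractive, yet $N$ suitably chosen translates of $g$ add up coherently.

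**Lemma 3.4.** *Let $0<\delta\le1/4$ and let $N\ge1$ be an integer. There are an equivalent Hilbert space norm $[\,\cdot\,]_N\ge\|\cdot\|_2$ on $L^2(\mathbb R)$ and integers $0<n_1<\dots<n_N\le e^{4N}$ such that for all $g\in L^2(\mathbb R)$:*

(a) *$[S_tg]_N\le(1+4\delta)[g]_N$ for $t\ge0$;*

(b) *$[g]_N\le2\sup_t(1+|t|)|g(t)|$;*

(c) *$\displaystyle\int_{\mathbb R}\frac{|g(t)|}{1+|t|}\,dt\le\frac5\delta\Big(\frac1N\Big[\sum_{j=1}^NS_{n_j}g\Big]_N+\frac{[g]_N}{\sqrt N}\Big).$*

*Proof.* Put $r=N^4$, $t_k=4^kr$ and $n_k=2t_k-r$ for $1\le k\le N$. Then $n_k\le2\cdot4^NN^4\le e^{4N}$. Define
$$a(g)^2=\|g\|_2^2+N^4\|g\|^2_{L^2(-\infty,-r)},\qquad (\Gamma g)(\xi)=\sum_{k=1}^N\chi_{(0,t_k)}(\xi)\,g(2t_k-\xi),\quad\xi>0,$$
and
$$[g]_N^2=a(g)^2+\delta^2\|\Gamma g\|^2_{L^2(0,\infty)} .$$
For $t\ge0$ and $\xi>0$ we have
$$(\Gamma S_tg)(\xi)=(\Gamma g)(\xi+t)+\sum_{k=1}^NE_{k,t}(\xi),\qquad E_{k,t}(\xi)=\chi_{[t_k-t,\,t_k)}(\xi)\,g(2t_k-t-\xi). \tag{3.6}$$

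(a) We split the indices into three groups.

* If $t_k\ge2t$, then $E_{k,t}$ is supported in $[t_k/2,t_k]$ and involves only values of $g$ on that interval. These intervals are disjoint, so the sum of these terms has norm at most $\|g\|_2$.
* If $t_k\le t/4$, then $E_{k,t}$ involves only values of $g$ on $(-\infty,-r)$. Each such term has norm at most $a(g)/N^2$.
* At most two indices satisfy $t/4<t_k<2t$. Each contributes at most $\|g\|_2$.

Hence $\|\Gamma S_tg\|\le\|\Gamma g\|+4a(g)$. Since $a(S_tg)\le a(g)$, this proves (a).

(b) If $|g(t)|\le(1+|t|)^{-1}$, then $a(g)^2\le3$ and $\|\Gamma g\|\le\sum_kt_k^{-1/2}\le1$.

(c) Use (3.6) with $t=n_j$ and $0<\xi<2r$. For $k>j$ the term $E_{k,n_j}(\xi)$ vanishes, because $t_k-n_j>2r$. For $k=j$ it equals $g(r-\xi)$. For $k<j$ the argument of $g$ is at most $r-\frac32t_j<-r$, so the term has norm at most $a(g)/N^2$. Summing over $j$ gives, on $(0,2r)$,
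$$\Gamma\Big(\sum_jS_{n_j}g\Big)(\xi)=Ng(r-\xi)+\sum_j(\Gamma g)(\xi+n_j)+\sum_j\sum_{k<j}E_{k,n_j}(\xi).$$
The intervals $(n_j,n_j+2r)$ are disjoint. So the middle term on the right has norm at most $\sqrt N\|\Gamma g\|$ in $L^2(0,2r)$. The last term has norm at most $a(g)$. Thus
$$\delta N\|g\|_{L^2(-r,r)}\le\Big[\sum_jS_{n_j}g\Big]_N+2\sqrt N\,[g]_N .$$
Finally, the integral in (c) is at most $\sqrt2\,\|g\|_{L^2(-r,r)}+\sqrt{2/r}\,\|g\|_2$. ∎

The second ingredient turns the left side of (c) into a pointwise bound. Let
$$D=\{w:|w|\le2,\ \operatorname{Re}w\ge0\},\qquad Q=\{w:\tfrac12\le\operatorname{Re}w\le1,\ 0\le\operatorname{Im}w\le1\}.$$
For $f$ holomorphic near $D$ put
$$(Gf)(t)=\frac1{2\pi}\int_{-2}^2f(iy)e^{iyt}\,dy .$$
Then $Gf\in L^2(\mathbb R)$ and $G(e^{-tw}f)=S_tGf$.

**Lemma 3.5.** *There are absolute constants $C,c>0$ such that every $f$ holomorphic near $D$ with $\int_{\partial D}|f|^2|dw|\le1$ satisfies*
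$$\max_Q|f|\le C\eta^c,\qquad\text{where }\ \eta=\int_{\mathbb R}\frac{|(Gf)(t)|}{1+|t|}\,dt .$$

*Proof.* Let $H$ be the primitive of $f$ with $H(0)=0$. Integrating along $\partial D$ shows that $|H|\le4$ there. For $|y|\le2$, Parseval's formula gives
$$H(iy)=\int_{\mathbb R}(Gf)(t)\,\frac{1-e^{-iyt}}t\,dt,$$
so $|H(iy)|\le4\eta$. Fix a compact neighbourhood of $Q$ in the interior of $D$. On it, the harmonic measure of $[-2i,2i]$ is at least some $c>0$. Subharmonicity of $\log|H|$ gives $|H|\le4\eta^c$ on this neighbourhood. Cauchy's estimate for $f=H'$ finishes the proof. ∎

The generator in the next theorem does not depend on $Z$.

**Theorem 3.6.** *Let $M$ be a growth function and $\varepsilon>0$. There is an $A\in\mathcal G(M)$ with $\sup_t\|T(t)\|\le1+\varepsilon$ and the following property. If $Z$ is $L^\infty$ or any $E_\Phi$, and $\Sigma(A,B)$ is $Z$-sISS for some Banach space $U$ and some nonzero $B\in\mathcal L(U,X_{-1})$, then*
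$$\int_0^\infty\frac{\log\varphi^*(\log M(s))+\log\kappa(M(s))}{1+s^2}\,ds<\infty. \tag{3.7}$$

*Proof.* Let $\delta=\min\{1,\varepsilon\}/4$, and set $M(s)=M(0)$ for $s<0$.

*Step 1: the space.* For integers $m\ge0$ put
$$z_m=\frac1{M(m)}+i(m+5),\qquad N_m=\Big\lfloor\frac{\log M(m)}4\Big\rfloor\ge1,$$
and let
$$\Omega=\Big\{z:\operatorname{Re}z>\frac1{2M(|\operatorname{Im}z|-1)}\Big\}.$$
The set $\Omega$ is open and connected. It contains the half-plane $\operatorname{Re}z\ge1/2$ and all the sets $z_m+D$. Let $\nu$ be the sum of area measure on $\Omega$ and the arc length measures on the curves $z_m+\partial D$.

For $F$ holomorphic on $\Omega$ write $F_m(w)=F(z_m+w)$, and define
$$q_m(F)^2=\sum_{n=0}^\infty16^{-n}\,[G(w^nF_m)]_{N_m}^2,\qquad \|F\|^2=\int_\Omega|F|^2\,d\nu+\sum_{m=0}^\infty q_m(F)^2 .$$
The sum over $n$ is Rota's renorming device [16]. Since $|w|\le2$ on $D$, we have
$$q_m(F)\le C_m\max_D|F_m|,\qquad q_m((z-z_m)F)\le4q_m(F). \tag{3.8}$$

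Let $X$ be the space of all $F$ with $\|F\|<\infty$. Because of the area integral, a Cauchy sequence in $X$ converges locally uniformly. By (3.8) and Fatou's lemma it converges in $X$. So $X$ is a Hilbert space with continuous point evaluations. It embeds isometrically in a countable sum of separable $L^2$-spaces and is therefore separable.

To see that $X\ne\{0\}$, take $F(z)=(1+z)^{-2}$. Then $|F_m|+|F_m'|\le C(m+1)^{-2}$ on $D$, and $F\in L^2(\nu)$. A direct estimate and one integration by parts give
$$(1+|t|)\,|G(w^nF_m)(t)|\le C(n+1)2^n(m+1)^{-2}.$$
By Lemma 3.4(b), $q_m(F)\le C(m+1)^{-2}$. Hence $F\in X$.

*Step 2: the semigroup.* Put $(T(t)F)(z)=e^{-tz}F(z)$. By Lemma 3.4(a),
$$q_m(T(t)F)\le(1+4\delta)\,e^{-t/M(m)}q_m(F). \tag{3.9}$$
So $\|T(t)\|\le1+\varepsilon$. Strong continuity follows from (3.8), (3.9) and dominated convergence. Let $A$ be the generator. For $\lambda=\alpha+is$ with $\alpha>0$ we have $R(\lambda)F=F/(\lambda+z)$. We estimate each part of the norm of this function.

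* For $z\in\Omega$, either $|\operatorname{Im}z|\ge|s|+1$ or $\operatorname{Re}z>1/(2M(|s|))$. In both cases $|\lambda+z|^{-1}\le2M(|s|)$.
* If $m\le|s|$, integrating (3.9) over $t$ gives $q_m(R(\lambda)F)\le2M(|s|)\,q_m(F)$.
* If $m>|s|$, then $|\lambda+z_m|\ge5$. The identity $(\lambda+z_m)R(\lambda)F=F-(z-z_m)R(\lambda)F$ and (3.8) give $q_m(R(\lambda)F)\le q_m(F)$.

Thus $\|R(\alpha+is)\|\le2M(|s|)$ for all $\alpha>0$. Letting $\alpha\to0$ shows that $is\in\rho(A)$, with the same bound. Hence $A\in\mathcal G(M)$.

*Step 3: testing an input operator.* Suppose that $\Sigma(A,B)$ is $Z$-sISS and $Bv\ne0$ for some $v\in U$. For small $h\in(0,1]$ the vector
$$F=\int_0^hT_{-1}(s)Bv\,ds\in X$$
is nonzero. Scale $v$ so that $\|F\|=1$. Applying (2.1) to the inputs $\sum_{j\in I}c_j\chi_{[j,j+h)}v$ gives
$$\Big\|\sum_{j\in I}c_jT(j)F\Big\|\le C\varphi(\#I)\max_{j\in I}|c_j|$$
for every nonempty finite set $I$ of nonnegative integers.

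Fix $m$; the constants below do not depend on it. Put
$$N=N_m,\qquad g=GF_m,\qquad \eta_m=\int_{\mathbb R}\frac{|g(t)|}{1+|t|}\,dt .$$
Then $[g]_N\le1$. Take $I\subset[0,M(m)]$ and $c_j=\pm e^{jz_m}$, so that $|c_j|\le e$. Keeping only the term $n=0$ of $q_m$, we obtain, for all choices of signs,
$$\Big[\sum_{j\in I}\pm S_jg\Big]_N\le C\varphi(\#I). \tag{3.10}$$

First let $I=\{n_1,\dots,n_N\}$, which is allowed because $e^{4N}\le M(m)$. We have $1\le\varphi(N)\le N$ and $N\le\log M(m)\le8N$. So Lemma 3.4(c) gives
$$\eta_m\le C\Big(\frac{\varphi(N)}N+\frac1{\sqrt N}\Big)\le C\Big(\frac{\varphi(N)}N\Big)^{1/2}\le C\varphi^*(\log M(m))^{-1/2}.$$

Next let $I=\{1,\dots,\lfloor\tau\rfloor\}$, where $1\le\tau\le M(m)$. The average of $\|\sum_{j\in I}\pm S_jg\|_2^2$ over all signs is $\lfloor\tau\rfloor\|g\|_2^2$. Hence (3.10) gives $\|g\|_2\le C\varphi(\tau)/\sqrt\tau$. Taking the infimum over $\tau$,
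$$\eta_m\le\sqrt2\,\|g\|_2\le C/\kappa(M(m)).$$

*Step 4: uniqueness.* Put $\Lambda(s)=\varphi^*(\log M(s))\,\kappa(M(s))\ge1$. Step 3 shows that $\eta_m^3\le C/\Lambda(m)$. If $m+5\le y\le m+6$, then $1+iy-z_m\in Q$. Lemma 3.5, applied to $F_m$, therefore gives
$$|F(1+iy)|\le C\Lambda(m)^{-c},\qquad m+5\le y\le m+6 .$$
The area integral in the norm shows that $F$ is bounded on the half-plane $\operatorname{Re}z\ge1$. It does not vanish identically there, since $\Omega$ is connected. By (H1),
$$\sum_{m\ge0}\frac{\log\Lambda(m)}{1+m^2}<\infty .$$
As $\Lambda$ is nondecreasing, this is (3.7). ∎

We now draw the consequences. The first strengthens the failure of the converse in [13, Thm. 3.8], for a prescribed $\Phi$, from one input operator to all of them.

**Theorem 3.7.** *Let $\Phi$ be any Young function and $\varepsilon>0$. There is a strongly stable semigroup on a separable Hilbert space, with $\|T(t)\|\le1+\varepsilon$ and $i\mathbb R\subset\rho(A)$, such that:*

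1. *$\Sigma(A,B)$ is siISS for every $B\in\mathcal L(U,X)$;*
2. *for every nonzero $B\in\mathcal L(U,X_{-1})$, the system $\Sigma(A,B)$ is neither $E_\Phi$-sISS nor $L^p$-sISS for any $p\in(1,\infty]$.*

*Proof.* Let $\varphi^*$ belong to $E_\Phi$. Since $\varphi^*(\tau)\to\infty$, there is a growth function $M$ with $\varphi^*(\log M(s))\ge e^s$. Then also $\log M(s)\ge e^s$. So (3.7) fails for $E_\Phi$ and, by (2.2), for every $L^p$ with $p>1$. Apply Theorem 3.6. The first assertion was noted after Proposition 2.2. ∎

Unless $\Phi$ is very close to linear at zero, Theorems 3.3 and 3.6 match exactly.

**Theorem 3.8.** *Let $Z=L^\infty$, or let $Z=E_\Phi$ where $\Phi(v)=O(v^q)$ as $v\to0$ for some $q>1$. For a growth function $M$ the following are equivalent.*

(i) *Condition (3.1) holds.*

(ii) *For every $A\in\mathcal G(M)$, the vectors $b$ for which $\Sigma(A,b)$ is $Z$-sISS are dense in $X$.*

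(iii) *For every $A\in\mathcal G(M)$ there are a Banach space $U$ and a nonzero $B\in\mathcal L(U,X_{-1})$ such that $\Sigma(A,B)$ is $Z$-sISS.*

*For $Z=L^p$, condition (3.1) is equivalent to*
$$\int_0^\infty\frac{\log\log M(s)}{1+s^2}\,ds<\infty\quad\text{if }1<p\le2,\qquad\qquad\int_0^\infty\frac{\log M(s)}{1+s^2}\,ds<\infty\quad\text{if }2<p\le\infty .$$

*Proof.* Theorem 3.3 gives (i)⇒(ii), and (ii)⇒(iii) is trivial. The assumption on $Z$ implies $\varphi^*(\tau)\ge c\tau^{1-1/q}$ for $\tau\ge1$ and some $q>1$. So (3.7) implies (3.1), and Theorem 3.6 gives (iii)⇒(i). The last statement follows from (2.2). ∎

For example, exponential resolvent growth always leaves a dense set of $L^2$-sISS input vectors, but it may exclude every nonzero $L^p$-sISS input operator for all $p>2$. Doubly exponential growth may exclude them for all $p>1$.

The case $p=2$ has a reformulation without inputs.

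**Theorem 3.9.** *For a growth function $M$ the following are equivalent.*

(i) *$\int_0^\infty(1+s^2)^{-1}\log\log M(s)\,ds<\infty$.*

(ii) *For every $A\in\mathcal G(M)$ there is an injective $P\in\mathcal L(X)$, $P\ge0$, with $\operatorname{Re}\langle PAx,x\rangle<0$ for all nonzero $x\in D(A)$.*

(iii) *For every $A\in\mathcal G(M)$ there is a nonzero self-adjoint $P\in\mathcal L(X)$ with $\operatorname{Re}\langle PAx,x\rangle\le0$ for all $x\in D(A)$.*

*Proof.* Let $A\in\mathcal G(M)$ and $b\in X$. By Proposition 2.2 and duality, $\Sigma(A^*,b)$ is $L^2$-sISS if and only if
$$\int_0^\infty|\langle T(t)x,b\rangle|^2\,dt\le C_b\|x\|^2,\qquad x\in X. \tag{3.11}$$

Assume (i). By Theorem 3.8 there are vectors $b_n$ with dense span that satisfy (3.11). Scale them so that $\sum_n(C_{b_n}+\|b_n\|^2)<\infty$, and define $P$ by
$$\langle Px,x\rangle=\sum_n\int_0^\infty|\langle T(t)x,b_n\rangle|^2\,dt .$$
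Then $P$ is bounded, nonnegative and injective. For $x\in D(A)$, differentiating $\langle PT(t)x,T(t)x\rangle$ at $t=0$ gives $2\operatorname{Re}\langle PAx,x\rangle=-\sum_n|\langle x,b_n\rangle|^2$. This proves (ii), which clearly implies (iii).

Assume (iii). Let $A\in\mathcal G(M)$, and let $P$ be as in (iii). The form
$$\mathfrak a(x,y)=-\langle PAx,y\rangle-\langle Px,Ay\rangle$$
is nonnegative on $D(A)$. Strong stability gives
$$\int_0^\infty\mathfrak a(T(t)x,T(t)x)\,dt=\langle Px,x\rangle,\qquad x\in D(A).$$
Since $P\ne0$, there is a $v\in D(A)$ with $\mathfrak a(v,v)>0$. Define $b\in X$ by $\langle x,b\rangle=\mathfrak a(R(1)x,v)$. Taking $x=(1-A)v$ shows that $b\ne0$. By the Cauchy–Schwarz inequality for $\mathfrak a$,
$$\int_0^\infty|\langle T(t)x,b\rangle|^2\,dt\le\mathfrak a(v,v)\,\langle PR(1)x,R(1)x\rangle\le C\|x\|^2 .$$
So $\Sigma(A^*,b)$ is $L^2$-sISS. As $\mathcal G(M)$ is closed under adjoints, Theorem 3.8 gives (i). ∎

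## 4. Concluding remarks

The semigroup in Theorem 3.7 has to depend on $\Phi$. Let $T$ be strongly stable and $b\in X$. For $v>0$ let $m(v)<\infty$ be the measure of $\{t:\|T(t)b\|>v\}$. The Young function $\Psi$ with right derivative $v/(1+m(v))$ satisfies $\int_0^\infty\Psi(\|T(t)b\|)\,dt<\infty$. By Young's inequality, $\Sigma(A,b)$ is $E_\Phi$-sISS for the complementary function $\Phi$. Thus the criterion of [13] applies to each bounded input vector with some Young function. Theorem 3.7 shows that a Young function fixed in advance may work for none of them.

The bound $1+\varepsilon$ cannot be replaced by $1$. If $A\in\mathcal G(M)$ generates a contraction semigroup, the last part of the proof of Theorem 3.9 applies to $A^*$ with $P=I$. It yields a nonzero $L^2$-sISS input vector for $A$, whatever $M$ is.

If the $\log\log$ integral diverges, Theorem 3.9 provides a strongly stable semigroup $T$ with generator in $\mathcal G(M)$ whose Lyapunov inequality has only the zero solution. No nonzero bounded operator $V$ then satisfies $VT(t)=S(t)V$ for a Hilbert space contraction semigroup $S$, since $P=V^*V$ would be a solution. This is stronger than the failure of quasisimilarity to a contraction semigroup.

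We have not determined the exact threshold for Young functions that are not $O(v^q)$ at zero for any $q>1$. For these, (3.1) is sufficient and (3.7) is necessary for statement (iii) of Theorem 3.8, but the two conditions may differ.
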